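\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\def\I{\mathbb{I}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\S{\mathcal{S}}
\def\C{\mathcal{C}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{SpectralFDP: Learning Discovery Rules from Hypothesis Features\\ under Unknown Stationary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that learn discovery thresholds from hypothesis features usually require dependence between tests to be absent, known or weak. We assume instead that, given the features and the true labels, the noise is stationary along the list of hypotheses, or within known blocks of it. Its marginal law and its dependence are otherwise arbitrary. We construct a procedure, \texttt{SpectralFDP}, that controls the false discovery proportion (FDP) with probability $1-\beta$ for any number of hypotheses. It replaces the assumption of weak dependence by a check on periodograms of the observed data. We also determine the best possible power when effects are one-sided or the alternative proportion has a known bound. On weakly mixing data compatible with the model, with growing blocks, the procedure asymptotically discovers a fraction $V$ of the hypotheses, given by a variational formula, at every FDP level except possibly one. If blocks are of sublinear length, no valid procedure exceeds $V$ with limiting probability above $\beta$, even on i.i.d.\ data. For one-sided tests with decreasing alternative densities, $V$ equals the oracle value behind \texttt{NeuralFDR} whenever the alternative proportion approaches zero somewhere in feature space. The constants of the optimal procedure are far from practical. For one-sided tests on finitely many feature cells we give a second bound, whose error on finitely dependent data is of the usual square-root order up to a logarithm.
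\end{abstract}

\section{Introduction}
A large testing problem typically supplies a p-value and a vector of features for each hypothesis. Xia, Zhang, Zou and Tse \cite{xia} proposed to learn a rejection threshold from these features. Their algorithm, \texttt{NeuralFDR}, aims to maximize the number of discoveries while keeping the false discovery proportion (FDP) below $\alpha$ with high probability. They proved a finite-sample bound for i.i.d.\ hypotheses and characterized the best threshold in the population limit.

The genetic studies that motivate this problem are far from i.i.d. Neighboring variants are in linkage disequilibrium, and shared confounders move many p-values at once. For dependent data, \cite{xia} assumes that the empirical distributions of the nulls and of the alternatives converge, and obtains asymptotic control. This is the standard notion of weak dependence \cite{storey}. It concerns a set of hypotheses that the analyst cannot see, and it gives no guarantee for a finite dataset.

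This paper asks what remains possible if the noise is only known to be stationary. Stationary noise can have long memory, hidden periodicities or no law of large numbers at all. We show that features make up for this. If the features are scattered irregularly along the list, stationary noise is unlikely to line up with them. Feature regions with few small p-values then constrain the noise everywhere, including on the unknown set of nulls. The irregularity that is needed can be measured from the data.

\paragraph{Contribution.}
We prove finite-sample FDP control under blockwise stationarity, with fixed features, a fixed set of nulls, no mixing condition and no known null law (Theorem \ref{thm:valid}). We then solve the optimization problem of \cite{xia} in this model to first order. One procedure reaches a value $V(\alpha)$ on every weakly mixing data law compatible with the model, apart from at most one level $\alpha$, provided the blocks grow (Theorem \ref{thm:power}). With blocks of length $o(n)$ this value cannot be beaten. For decreasing p-value densities, knowing that the null p-values are exactly uniform does not raise it as $\beta\to0$ (Theorem \ref{thm:converse}). In the monotone model of \cite{xia} with one-sided effects, $V(\alpha)$ is their oracle value as soon as some feature region is nearly free of signal. Unknown stationary dependence then has no first-order cost (Proposition \ref{prop:ex}). Theorem \ref{thm:fast} gives a simpler bound for one-sided tests, with an explicit error that also covers rare signals.

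\paragraph{Related works.}
AdaPT \cite{adapt} controls the false discovery rate for independent nulls, and IHW \cite{ihw} needs independent folds. Optimal feature-dependent rules with asymptotic control are studied in \cite{cao}. The mirroring estimator used in \cite{xia,adapt} can fail badly under dependence \cite{zhang}. Corrections for arbitrary dependence \cite{by,lr} need valid p-values and lose a logarithmic factor in the level. Sharper methods need a known dependence structure \cite{fl} or raw data that can be permuted \cite{hsg}. We know of no earlier method that has finite-sample FDP control under stationarity alone and retains oracle power.

Efron \cite{efron} observed that correlation acts like an unknown null distribution, and \cite{rv} determines when a Gaussian null can be learned from independent data. Negative controls can stand in for the null under independence or exchangeability conditions \cite{bates,mr,gz}, and \cite{gz} allows some controls to be wrongly chosen. Using a sample that is poor in signal as a background is also familiar in particle physics \cite{cwola}. We do not claim these ideas. Our task is to justify such comparisons when there is no exchangeability and the controls are not given.

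Shift tests \cite{harris,liang} use stationarity to test for association or coincidence between two series. Here we must bound the number of nulls in a selected set, and we do so simultaneously over rules, in the spirit of \cite{gs}. Our proofs borrow two devices from combinatorics: regularization by random sampling \cite{ishigami}, and testing against dual functions \cite{gt}. The last step of the converse is the usual local false discovery rate argument; see for example \cite{nw}.

\section{Preliminaries}\label{sec:prel}
Hypothesis $i\in[n]$ has a feature $X_i$ in a standard Borel space $\X$, a score $P_i\in(0,1]$ and a hidden label $H_i$, equal to $0$ for a null. We call $P_i$ a p-value, although it need not be calibrated. The hypotheses come in a known order, such as genomic position, and are divided into known consecutive \emph{blocks}. A single block is allowed. Features and labels are fixed, or conditioned on. Let $U_i\in(0,1]$ be the \emph{noise}: the score that hypothesis $i$ would have had without an effect.

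\begin{itemize}
\item[(A1)] $P_i=U_i$ whenever $H_i=0$. On each block, $(U_i)$ is distributed as a segment of a strictly stationary sequence.
\item[(A2)] There are at most $sn$ alternatives, for a known $s\in(0,1]$. The choice $s=1$ imposes nothing.
\item[(A3)] (Optional) Effects are one-sided: $P_i\le U_i$ for all $i$.
\end{itemize}

Set $\sigma=1$ if (A3) is assumed and $\sigma=0$ otherwise. Different blocks may have different noise laws and may depend on each other in any way. The alternative p-values may depend on all of the noise. Condition (A3) holds when $P_i$ is a fixed decreasing function of a statistic equal to a noise term plus a nonnegative effect. Two-sided tests are covered by taking $\sigma=0$ and $s<1$.

\begin{definition}(Validity)
Let $D$ and $FD$ count the discoveries and the false discoveries, and let $FDP=FD/\max(D,1)$. For $\alpha,\beta\in(0,1)$, a procedure is \emph{valid} if $\P(FDP>\alpha)\le\beta$ for all $n$ and for all features, labels and laws of $(U,P)$ that satisfy the assumptions in force.
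\end{definition}

A \emph{rule} is a measurable map $\psi:\X\times(0,1]\to[0,1]$. It rejects hypothesis $i$ with probability $\psi(X_i,P_i)$. A threshold $t$ is identified with the rule $\I\{p\le t(x)\}$. For a measure $\nu$ we write $\nu(\psi)=\int\psi\,d\nu$, so that $\nu(1)$ is its mass.

\paragraph{Motivating example.}
Let the feature be binary and the p-values independent. Suppose they are uniform when $X_i=0$ and strongly enriched near zero when $X_i=1$. If $X_i$ is the parity of $i$, the data could be pure noise. Indeed, noise that alternates between the two laws with a random phase is stationary, and it matches the features with probability $1/2$. A valid procedure therefore makes a discovery with probability at most $2\beta$. If the $X_i$ come from coin flips, the pairs $(X_i,P_i)$ have the same limiting distribution, yet our results give full oracle power for one-sided monotone alternatives. So convergence of empirical distributions does not decide the matter. The procedure has to look at the order of the data.

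\section{Algorithm Description}\label{sec:alg}
Three things are needed: a measure of how well stationary noise could imitate the data, a bound on false discoveries that uses no null law, and a link between the two.

\textbf{First}, for $v\in\mathbb{R}^n$ define the seminorm
\[
\|v\|=\frac1n\sum_{\text{blocks }B}\ \max_{\omega\in[0,2\pi]}\Big|\sum_{j\in B}v_j\,e^{\mathrm{i}\omega j}\Big|.
\]
It is small when the periodograms of $v$ on most blocks have no large peak.

\begin{lemma}\label{lem:var}
If $W\in[0,1]^n$ is on each block a segment of a stationary sequence, then $\E\big(n^{-1}\sum_i v_iW_i\big)^2\le\|v\|^2$ for every fixed $v$.
\end{lemma}

Fix nested finite partitions of $\X$ that generate its $\sigma$-field. At \emph{level} $k$ use the $K=K_k$ cells of the $k$th partition and the $J=2^k$ dyadic bins of $(0,1]$, in increasing order. Let $Y_i^{cb}$ indicate that $X_i$ is in cell $c$ and $P_i$ is in bin $b$. The observed table, the hidden null table and the \emph{spectral statistic} are
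\[
\hat f_{cb}=\frac1n\sum_iY^{cb}_i,\qquad
\hat\nu_{cb}=\frac1n\sum_{i:H_i=0}Y^{cb}_i,\qquad
\hat\theta_k=\sum_{c,b}\|Y^{cb}-\hat f_{cb}\|.
\]
We regard tables as measures on the boxes $c\times b$.

\textbf{Second}, noise that is unrelated to the features should contribute a product table $a_cg_b$ lying under the observed table. Here $a\ge0$ has $\sum_ca_c\le1$, and $g$ is a probability vector on the bins. Under (A3), $g$ should also be stochastically larger than the p-values in every cell. For a probability table $f$ with row sums $f_{c\cdot}$, measure the violation of these requirements by
\[
\Gamma(a,g;f)=\sum_{c,b}(a_cg_b-f_{cb})_+
+\sigma\max_b\sum_c\Big(f_{c\cdot}\sum_{b'\le b}g_{b'}-\sum_{b'\le b}f_{cb'}\Big)_+ .
\]

\begin{definition}(The product estimator)
For $\psi\in[0,1]^{K\times J}$, let
\begin{align*}
h_k(\psi;f)&=\frac1k+\max_{a,g}\Big\{\sum_{c,b}\psi_{cb}a_cg_b-k\,\Gamma(a,g;f)\Big\},\\
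\widehat{FD}_k(\psi)&=n\inf_{z\ge0}\Big\{(1+z)\,h_k\Big(\frac{\psi+z}{1+z};\hat f\Big)-z(1-s)\Big\}.
\end{align*}
\end{definition}
The multiplier $z$ brings in the bound (A2).

\textbf{Third}, the null table need not be close to a product, since the nulls may line up with periodic components of the noise. The next lemma shows that $h_k$ bounds it anyway once the spectral statistic is small. Put
\begin{equation}\label{eq:const}
\rho=\frac1{8k^2},\qquad r=\frac{J}{\rho^2},\qquad
p_k=\frac{\beta}{2^{k+1}}\Big(\frac{\rho}{KJ}\Big)^{2KJ},\qquad
\theta_k=\frac{\rho\,p_k^{r/2}}{(r+1)^J}.
\end{equation}
The tolerance $\theta_k$ depends neither on $n$ nor on the noise.

\begin{lemma}(Transference)\label{lem:transfer}
Assume (A1), and (A3) if $\sigma=1$. With probability at least $1-\beta/2$, every level $k$ with $\hat\theta_k\le\theta_k$ satisfies
\[
\hat\nu(\psi)\le h_k(\psi;\hat f)\qquad\text{for all }\psi\in[0,1]^{K\times J}.
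\]
\end{lemma}

\begin{remark}
The proof conditions on the event that the bound fails. This destroys stationarity, but only through a bounded change of measure. We draw $r$ independent failing experiments and group the hypotheses by their noise values across the copies. By Lemma \ref{lem:var}, the data look the same in most groups. Within a group the conditional noise law is nearly constant. The null table is therefore close to a mixture of nearly feasible products, which contradicts failure.
\end{remark}

\begin{algorithm}[h]
\caption{\texttt{SpectralFDP}}\label{alg}
\begin{algorithmic}[1]
\For{each level $k\le n$ with $\hat\theta_k\le\theta_k$}
\State List the rules $\psi\in\{0,2^{-k},2\cdot2^{-k},\dots,1\}^{K\times J}$ for which
\[\widehat{FD}_k(\psi)+\sqrt{(n/2)\log(2/\beta)}\le\alpha n\hat f(\psi).\]
\EndFor
\State Choose a listed rule with the largest $\hat f(\psi)$. If there is none, take $\psi=0$.
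\State Reject each hypothesis $i$ independently with probability $\psi(X_i,P_i)$.
\end{algorithmic}
\end{algorithm}

Lemma \ref{lem:transfer} is simultaneous over rules. For validity, a listed rule may thus be chosen by any learner trained on all the data, and no cross validation is needed.

\section{Worked Examples}\label{sec:ex}
We now define the population benchmark and evaluate it in the model of \cite{xia}. Let $Q$ be a law of $(X,P)$, with feature marginal $\mu$ and conditional distribution function $F(p|x)$. Let $\S(Q)$ consist of the measures
\[
\nu(dx,dp)=\pi(x)\mu(dx)F_0(dp)\qquad\text{with }\nu\le Q,
\]
where $0\le\pi\le1$ and $F_0$ is a distribution on $(0,1]$. If $\sigma=1$, we also require $F_0(\cdot)\le F(\cdot|x)$ for almost every $x$. Let $\C(Q)$ be the set of finite mixtures of elements of $\S(Q)$ that have mass greater than $1-s$. We call $Q$ \emph{compatible} if $\C(Q)$ is nonempty. This holds whenever $Q$ arises from a two-group model whose null scores are independent of the features, whose alternative proportion is below $s$, and whose alternatives are stochastically smaller than the null if $\sigma=1$. Define
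\begin{equation}\label{eq:V}
\Phi(\psi)=\sup_{\nu\in\C(Q)}\nu(\psi),\qquad
V(\alpha)=\sup\{Q(\psi):\ \Phi(\psi)\le\alpha Q(\psi)\}.
\end{equation}

In \cite{xia} the conditional density is $f(p|x)=\pi_0(x)+\pi_1(x)f_1(p|x)$, with $\pi_0+\pi_1=1$. When $f_1$ is non-increasing in $p$, their oracle, which knows $Q$ and the uniform null, attains
\[
V_{\rm or}(\alpha)=\sup\Big\{Q(t):\ \int f(1|x)\,t(x)\,d\mu\le\alpha Q(t)\Big\}.
\]
Values of densities at $1$ are left limits.

\begin{proposition}\label{prop:ex}
Let $f(p|x)=\pi_0(x)+\pi_1(x)f_1(p|x)$.
\begin{enumerate}
\item[(i)] Let $\sigma=s=1$, let $f_1(\cdot|x)$ be non-increasing, and let $\essinf\pi_1=0$. Then $\Phi(t)=\int f(1|x)t(x)\,d\mu$ for every threshold $t$, and $V(\alpha)=V_{\rm or}(\alpha)$.
\item[(ii)] Let $\sigma=s=1$. Let $f_1$ be non-increasing and free of $x$, with $f_1(1)=0$ and distribution function $F_1$. Let $o_*=\essinf\pi_1/\pi_0<\infty$. Then thresholds suffice in \eqref{eq:V}, and
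\[\Phi(t)=\int\pi_0(x)\big[t(x)+o_*F_1(t(x))\big]\,d\mu.\]
\item[(iii)] Let $\sigma=0$, let $f_1$ be arbitrary, and let $\int\pi_1d\mu<s$. If $\pi_1=0$ on a set of $\mu$-measure $d>0$, then $\Phi(t)\le\int t\,d\mu+(s/d)\,Q(t)$.
\end{enumerate}
\end{proposition}

\paragraph{One-sided tests.}
In (i), the location of the signal-poor region is not supplied to the procedure. A feature such as the distance from a variant to its gene is a natural candidate for producing one. Part (ii) gives the exact price when no such region exists: it is set by the smallest prior odds of an alternative. If $\pi_1$ is constant, then $\Phi(t)=Q(t)$ and $V(\alpha)=0$. In this model, informative features are necessary for discovering any positive fraction of the hypotheses.

\paragraph{Two-sided tests.}
By (iii), every threshold with $\int t\,d\mu\le(\alpha-s/d)Q(t)$ is feasible. The left side is the false discovery estimate of weighted Benjamini--Hochberg. So when alternatives are rare, the best weighted threshold is matched at the slightly lower level $\alpha-s/d$.

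\section{Theoretical Guarantees}\label{sec:theory}
\paragraph{FDP control under stationarity.}
\begin{theorem}(FDP control)\label{thm:valid}
Assume (A1), (A2), and (A3) if $\sigma=1$. For every $n$, \texttt{SpectralFDP} satisfies $\P(FDP>\alpha)\le\beta$.
\end{theorem}

\paragraph{Optimal number of discoveries.}
A stationary sequence is \emph{weakly mixing} if, for any two events, the absolute covariances between the first and the shifts of the second tend to zero in Ces\`aro mean. No rate is required. Examples include i.i.d.\ sequences and functions of Gaussian sequences whose correlations tend to zero arbitrarily slowly. Let $\alpha_c=\inf\{\alpha:V(\alpha)>0\}$.

\begin{theorem}(Power)\label{thm:power}
Let $(X_i,P_i)_{i\ge1}$ be stationary and weakly mixing, with compatible marginal law $Q$. Let the shortest block length tend to infinity, and let $\alpha\ne\alpha_c$. Then \texttt{SpectralFDP} satisfies $\P(D\ge wn)\to1$ for every $w<V(\alpha)$.
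\end{theorem}

\begin{theorem}(Converse)\label{thm:converse}
Let the pairs $(X_i,P_i)$ be i.i.d.\ from a compatible law $Q$. Let the longest block have length $o(n)$, and let $w>V(\alpha)$.
\begin{enumerate}
\item[(a)] Every valid procedure has $\limsup_n\P(D\ge wn)\le\beta$.
\item[(b)] Suppose $Q$ has conditional densities $f(p|x)$ that are non-increasing in $p$. There is a finite $C$, depending only on $Q,\alpha,w,s,\sigma$, such that $\limsup_n\P(D\ge wn)\le C\beta$ even for procedures that are valid only when every $U_i$ is exactly uniform. If $s=1$, this holds with no condition on the blocks.
\end{enumerate}
\end{theorem}

\begin{remark}
With blocks of length about $\sqrt n$, Theorems \ref{thm:power} and \ref{thm:converse}(a) both apply. Then $V(\alpha)$ is the exact limit at every fixed $\beta$, and it is reached without knowing $Q$ or a mixing rate. The converse covers all procedures, including randomized ones tailored to $Q$. Weak mixing cannot be relaxed to ergodicity in Theorem \ref{thm:power}, as the parity example with a random starting phase shows.
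\end{remark}

\paragraph{An explicit rate for one-sided tests.}
A simpler estimator compares each cell directly with a control cell. Take a single block. Split $[n]$ by feature into nonempty cells $A_1,\dots,A_K$, and fix a set $T$ of $J$ candidate thresholds. Choose an integer $1\le m<n/2$, and put $I=\{m+1,\dots,n-m\}$ and $\delta=\beta/(2KJ)$. Let $d_c=|A_c|/n$, and let $q_c(\tau)$ be the fraction of $A_c$ with $P_i\le\tau$. Define the observable quantities
\begin{gather*}
\kappa^2=n^2\sum_c\|\I_{A_c}-d_c\|^2,\qquad
\eta_c(\tau)=n\big\|\big(\I\{i\in A_c,P_i\le\tau\}-d_cq_c(\tau)\big)_i\big\|,\\
\xi_c=\frac{\kappa}{d_c\sqrt{\delta m}},\qquad
e_c(\tau)=\frac{\eta_c(\tau)}{d_c}\sqrt{\frac n{\delta m}},\qquad
\Delta_c(\tau)=e_c(\tau)+\xi_c^2+\xi_c\sqrt{nq_c(\tau)+e_c(\tau)}.
\end{gather*}

\begin{theorem}(Control cells)\label{thm:fast}
Let $N_c$ be the set of nulls in $A_c\cap I$.
\begin{enumerate}
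\item[(a)] Assume (A1) with one block, and (A3). With probability at least $1-\beta$, for all cells $c,c'$ and all $\tau,\lambda\in T$,
\begin{align}
\#\{i\in N_c:P_i\le\tau\}&\le q_{c'}(\tau)|N_c|+\Delta_{c'}(\tau),\label{eq:fast1}\\
(1-q_{c'}(\lambda))\,|N_c|&\le\#\{i\in A_c\cap I:P_i>\lambda\}+\Delta_{c'}(\lambda).\label{eq:fast2}
\end{align}
\item[(b)] Let $(X_i,P_i)$ be stationary and $\ell$-dependent. Keep $\ell,K,J,\beta$ fixed, and keep $m/n$ and the cell probabilities bounded away from zero. The law and the set $T$ may vary with $n$. With $\bar q=\P(P_1\le\tau\mid 1\in A_c)$,
\[\Delta_c(\tau)=O_{\P}\big(\sqrt{n\bar q\log n}+\log n\big).\]
\end{enumerate}
\end{theorem}

\begin{remark}
Bound $|N_c|$ by \eqref{eq:fast2} or by $|A_c\cap I|$, insert this in \eqref{eq:fast1}, and sum over cells. The result bounds the false discoveries in $I$ of every cellwise threshold with values in $T$. The thresholds and the control cells may be chosen after seeing the data. If $c'$ contains only uniform nulls, the leading term is Storey's estimate \cite{storey}. In the setting of (b), the error in \eqref{eq:fast1} is $o(n\bar q)$ as soon as $n\bar q/\log n\to\infty$, so very small thresholds are allowed.
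\end{remark}

\section{Discussion}
Features can do more than rank hypotheses: under stationary noise they can also certify the error rate. We have identified how many discoveries this allows in the limit, and given conditions under which the answer is the oracle value for independent tests.

There are three limitations. The tolerances \eqref{eq:const} are astronomically small, so Algorithm \ref{alg} establishes the limit and is not a tool for realistic $n$. Theorem \ref{thm:fast} has a good rate but conservative constants, and we report no experiments. Finally, (A1) excludes noise whose local distribution or local correlation follows the features inside a block. It remains open whether $V(\alpha)$ can be approached at a polynomial rate for general $Q$ on finitely many cells.

\clearpage
\begin{center}\textbf{\large Supplemental Materials}\end{center}
\appendix
\section{Proofs of the Theoretical Results}

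\subsection{Proof of Lemma \ref{lem:var}}
On a block $B$, Herglotz's theorem gives $\E W_jW_l=\int e^{\mathrm{i}\omega(j-l)}\,d\varsigma(\omega)$ for a positive measure $\varsigma$ of mass $\E W_j^2\le1$. Hence
\[
\E\Big(\sum_{j\in B}v_jW_j\Big)^2=\int\Big|\sum_{j\in B}v_je^{\mathrm{i}\omega j}\Big|^2d\varsigma\le\max_\omega\Big|\sum_{j\in B}v_je^{\mathrm{i}\omega j}\Big|^2.
\]
Minkowski's inequality over the blocks finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:transfer}}
We use two properties of $\Gamma$. For fixed $g$, it is jointly convex in $(a,f)$. It is also $2$-Lipschitz in $\ell_1$ as a function of $f$, and as a function of $g$. Both follow on writing the expression inside the second positive part as $\sum_{b'}f_{cb'}(G_b-\I\{b'\le b\})$, where $G_b=\sum_{b'\le b}g_{b'}$.

Fix $k$. Divide $[0,1]$ into $KJ/\rho$ equal intervals, and classify $(\hat f,\hat\nu)$ by the intervals containing its $2KJ$ entries. There are at most $(KJ/\rho)^{2KJ}$ classes. Within one class, each of the two tables varies by at most $\rho$ in $\ell_1$. Let $E$ be the event that $(\hat f,\hat\nu)$ lies in a given class, $\hat\theta_k\le\theta_k$, and the bound fails for some $\psi$. It suffices to prove $\P(E)\le p_k$, since summing over classes and levels then gives $\beta/2$.

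Suppose $\P(E)>p_k$. Fix one outcome in $E$, with tables $f^\circ,\nu^\circ$ and a rule $\psi$ such that
\begin{equation}\label{eq:fail}
\nu^\circ(\psi)>h_k(\psi;f^\circ).
\end{equation}

\emph{Step 1: single hypotheses.}
Let $\bar g^i$ be the law of the bin of $U_i$ given $E$, and let $\bar f^i_{cb}=\E[Y_i^{cb}\mid E]$. Let $a^i$ be the indicator vector of the cell of $X_i$ if $H_i=0$, and zero otherwise. Then
\begin{equation}\label{eq:site}
\Gamma(a^i,\bar g^i;\bar f^i)=0.
\end{equation}
The first term vanishes because $P_i=U_i$ for nulls. If $\sigma=1$, the second vanishes because $P_i\le U_i$. Put $\bar f=\E[\hat f\mid E]$ and $v^{cb}_i=\bar f^i_{cb}-\bar f_{cb}$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\|\bar f-f^\circ\|_1\le\rho,\qquad\sum_{c,b}\|v^{cb}\|\le\theta_k.
\end{equation}

\emph{Step 2: a random grouping.}
Draw $r$ independent copies of the experiment, each conditioned on $E$, and write $\E^*$ for expectation over them. Let $g^i$ be the empirical distribution of the bin of $U_i$ over the copies. It has at most $(r+1)^J$ possible values, and
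\begin{equation}\label{eq:emp}
\E^*\|g^i-\bar g^i\|_1\le\sum_b\sqrt{\bar g^i_b/r}\le\sqrt{J/r}=\rho.
\end{equation}
Let $I_g=\{i:g^i=g\}$ and $w_g=|I_g|/n$. For nonempty $I_g$, let $a^{(g)}$ and $f^{(g)}$ be the averages of $a^i$ and $\bar f^i$ over $I_g$.

For \emph{unconditioned} independent copies, the sequence $W_i=\I\{g^i=g\}$ is stationary on each block, so Lemma \ref{lem:var} applies to it. Conditioning all copies on $E$ multiplies second moments by at most $p_k^{-r}$. Therefore
\begin{equation}\label{eq:equi}
\E^*\sum_gw_g\|f^{(g)}-\bar f\|_1
=\sum_g\sum_{c,b}\E^*\Big|\frac1n\sum_iv_i^{cb}\,\I\{g^i=g\}\Big|
\le(r+1)^Jp_k^{-r/2}\theta_k=\rho.
\end{equation}

\emph{Step 3: the groups give nearly feasible products.}
By \eqref{eq:site}, $\Gamma(a^i,g^i;\bar f^i)\le2\|g^i-\bar g^i\|_1$. Average this over $I_g$ using convexity, and then replace $f^{(g)}$ by $f^\circ$. With \eqref{eq:jensen}--\eqref{eq:equi} we get
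\[
\E^*\sum_gw_g\,\Gamma(a^{(g)},g;f^\circ)\le2\rho+2\rho+2\rho=6\rho.
\]
Moreover, the table $\sum_gw_ga^{(g)}_cg_b=n^{-1}\sum_ia^i_cg^i_b$ is exactly the average of the null tables of the $r$ copies. Each of these is within $\rho$ of $\nu^\circ$. By the definition of $h_k$,
\[
\nu^\circ(\psi)-\rho\le\E^*\sum_gw_g\sum_{c,b}\psi_{cb}a^{(g)}_cg_b\le h_k(\psi;f^\circ)-\frac1k+6k\rho.
\]
Since $\rho+6k\rho\le7/(8k)$, this contradicts \eqref{eq:fail}. \qed

\subsection{Proof of Theorem \ref{thm:valid}}
Work on the event of Lemma \ref{lem:transfer}. By (A2), $\hat\nu(1)\ge1-s$. So for every $z\ge0$,
\[
\hat\nu(\psi)\le(1+z)\,\hat\nu\Big(\frac{\psi+z}{1+z}\Big)-z(1-s).
\]
Thus $n\hat\nu(\psi)\le\widehat{FD}_k(\psi)$ at every level that passes the check. If no rule is listed, then $FDP=0$. Otherwise condition on the data. The variable $FD-\alpha D$ is a sum of $n$ independent terms, each with range of length at most one. Its mean is $n\hat\nu(\psi)-\alpha n\hat f(\psi)\le-\sqrt{(n/2)\log(2/\beta)}$. By Hoeffding's inequality it is positive with probability at most $\beta/2$. \qed

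\subsection{Proof of Theorem \ref{thm:power}}
If $\alpha<\alpha_c$ there is nothing to prove. Let $\alpha>\alpha_c$. Then some rule $\psi_0$ has $\Phi(\psi_0)<\alpha Q(\psi_0)$. As $\Phi$ is convex, mixing a little of $\psi_0$ into a nearly optimal rule gives $\psi$ with
\begin{equation}\label{eq:strict}
Q(\psi)>w,\qquad\Phi(\psi)<\alpha Q(\psi).
\end{equation}
Every $\nu\in\C(Q)$ satisfies $\nu\le Q$, so $\Phi$ is $1$-Lipschitz in $L_1(Q)$. The rules searched by Algorithm \ref{alg} are nested in $k$, and their union is $L_1(Q)$-dense among all rules. We may therefore take $\psi$ to be one of them.

Write $h(\phi)=\sup_{\nu\in\S(Q)}\nu(\phi)$. Compatibility is Slater's condition for the constraint $\nu(1)\ge1-s$ on the convex hull of $\S(Q)$. Lagrange duality gives
\[
\Phi(\psi)=\inf_{z\ge0}\{h(\psi+z)-z(1-s)\}.
\]
By \eqref{eq:strict} and Lemma \ref{lem:usc} below, we can fix $z$, and then a large $k$, so that
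\[
(1+z)\,h_k\Big(\frac{\psi+z}{1+z};Q\Big)-z(1-s)<\alpha Q(\psi).
\]
Here $Q$ stands for its table at level $k$. By Lemma \ref{lem:ww}, $\hat\theta_k\to0$ and $\hat f\to Q$ in probability. Also $h_k$ is $2k$-Lipschitz in its table. Hence $\psi$ is listed with probability tending to one, and the chosen rule $\hat\psi$ has $\hat f(\hat\psi)\ge Q(\psi)-o_{\P}(1)$. Given the data, $D$ has mean $n\hat f(\hat\psi)$ and variance at most $n$. The claim follows. \qed

\subsection{Proof of Theorem \ref{thm:converse}}
We may assume $w\le1$.

\emph{Step 1: a least favorable mixture.}
The set $\Psi=\{\psi:Q(\psi)\ge w\}$ of rules is convex and weak-$*$ compact in $L_\infty(Q)$. Since $w>V(\alpha)$, it is covered by the weak-$*$ open sets $\{\psi:\nu(\psi)>\alpha Q(\psi)\}$ with $\nu\in\C(Q)$. Take a finite subcover. The corresponding functionals $\nu-\alpha Q$ map $\Psi$ onto a compact convex set that misses the nonpositive orthant. Strict separation and convexity of $\C(Q)$ give $\bar\nu\in\C(Q)$ and $\gamma>0$ such that
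\begin{equation}\label{eq:margin}
\bar\nu(\psi)-\alpha Q(\psi)\ge2\gamma\qquad(\psi\in\Psi).
\end{equation}
Write $\bar\nu=\sum_{j=1}^M\lambda_j\nu_j$, where $\nu_j\in\S(Q)$ has components $(\pi^j,F^j)$. Let $L_j=d\nu_j/dQ$ and $L=\sum_j\lambda_jL_j$.

\emph{Step 2: every large set has many expected nulls.}
Choose a $w$-quantile $y$ of $L$ and a rule $\psi^*$ with $Q(\psi^*)=w$ that equals $1$ on $\{L<y\}$ and $0$ on $\{L>y\}$. By \eqref{eq:margin},
\[
(y-\alpha)w-Q\big((y-L)_+\big)=Q\big((L-\alpha)\psi^*\big)\ge2\gamma.
\]
In particular $y>\alpha$. By the law of large numbers, with probability tending to one every $R\subset[n]$ with $|R|\ge wn$ satisfies
\begin{equation}\label{eq:all}
\sum_{i\in R}\big(L(X_i,P_i)-\alpha\big)\ge(y-\alpha)wn-\sum_{i=1}^n\big(y-L(X_i,P_i)\big)_+\ge\gamma n.
\end{equation}

\emph{Step 3: proof of (a).}
Give each block an independent type $j$, drawn with probability $\lambda_j$. In a block of type $j$, independently for each $i$, draw $X_i\sim\mu$ and set $H_i=0$ with probability $\pi^j(X_i)$. Draw an independent uniform $Z_i$, and let $U_i$ be the $Z_i$-quantile of $F^j$. For a null put $P_i=U_i$. For an alternative let $P_i$ be the $Z_i$-quantile of
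\[
\frac{F(\cdot|X_i)-\pi^j(X_i)F^j(\cdot)}{1-\pi^j(X_i)}.
\]
This is a distribution function because $\nu_j\le Q$. If $\sigma=1$ it is at least $F^j$, so $P_i\le U_i$. Given the types, features and labels, (A1) holds. Since blocks have length $o(n)$, the null fraction tends in probability to $\bar\nu(1)>1-s$. So (A2) holds with probability tending to one, and a valid procedure has $\P(FDP>\alpha)\le\beta+o(1)$ in this experiment.

Whatever the types, the observed pairs are i.i.d.\ from $Q$. The types are thus independent of the data. Given the data and the rejection set $R$, the count $FD$ is a sum of independent block contributions. Its mean is $\sum_{i\in R}L(X_i,P_i)$ and its variance is at most $\sum_B|B|^2=o(n^2)$. By \eqref{eq:all} and Chebyshev's inequality, $\P(D\ge wn,\ FDP\le\alpha)\to0$. This proves (a).

\emph{Step 4: proof of (b).}
Monotonicity gives $f(p|x)\le1/p$ and $F(p|x)\ge p$. If $\nu_j=0$, we may take $F^j$ uniform. Otherwise $F^j$ has a density at most $1/(p\,\nu_j(1))$. In that case restrict $\nu_j$ to $\{p>\epsilon\}$. This multiplies $\pi^j$ by $1-F^j(\epsilon)$ and conditions $F^j$ on $(\epsilon,1]$, which makes it stochastically larger. So the restricted measure is still in $\S(Q)$. For small $\epsilon$ the mixture stays in $\C(Q)$, and \eqref{eq:margin} holds with a smaller $\gamma$. We may therefore assume that every $F^j$ has a density $f^j\le\Lambda$, for some $\Lambda>1$.

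Draw types, features and labels as in Step 3, and toss one independent coin with heads probability $1/\Lambda$. On heads, continue as in Step 3. On tails, draw the $U_i$ in a block of type $j$ i.i.d.\ from the density $(\Lambda-f^j)/(\Lambda-1)$, and set $P=U$. Given the types, features and labels, each $U_i$ is exactly uniform. Each block is a mixture of i.i.d.\ sequences, hence stationary. Validity gives $\P(FDP>\alpha\mid\text{heads})\le\Lambda\beta+o(1)$, and Step 3 gives the claim with $C=\Lambda$.

Finally let $s=1$, with arbitrary blocks. When \eqref{eq:all} holds, some $j$ has $\sum_{i\in R}(L_j(X_i,P_i)-\alpha)\ge\gamma n$. Run the construction with all blocks of that one type $j$. On heads, the labels are independent given the data, so $FD$ has conditional variance at most $n$. The event for this $j$ therefore has probability at most $\Lambda\beta+o(1)$ under i.i.d.\ data from $Q$. Take $C=M\Lambda$. \qed

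\subsection{Proof of Theorem \ref{thm:fast}}
(a) Extend $U$ to a stationary sequence on $\mathbb{Z}$. Draw $G$ independently and uniformly from $\{0,\dots,m-1\}$, and set $u_j=U_{j-G}$. By stationarity $u$ is independent of $G$, and $U_i=u_{i+G}$. Condition on $u$. For $v\in\mathbb{R}^n$ and a finitely supported sequence $y$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_{g\in\mathbb{Z}}\Big(\sum_{i=1}^ny_{i+g}v_i\Big)^2\le n^2\|v\|^2\sum_jy_j^2.
\end{equation}

Fix $c$ and $\tau$. Let $C_g=\sum_{i\in N_c}\I\{u_{i+g}\le\tau\}$, so that $C_G$ is the left side of \eqref{eq:fast1}. Let $\mathcal{G}$ consist of the $\lceil\delta m\rceil$ shifts in $\{0,\dots,m-1\}$ with the largest $C_g$. Define
\[
\phi_j=\frac1{|\mathcal{G}|}\sum_{g\in\mathcal{G}}\I\{j-g\in N_c\},\qquad
y_j=\phi_j\,\I\{u_j\le\tau\},\qquad S=\sum_jy_j.
\]
None of these depends on $G$. The number $S$ is the average of $C_g$ over $\mathcal{G}$. At most $\lceil\delta m\rceil-1$ shifts have $C_g>S$, so $\P(C_G>S)\le\delta$.

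Since $N_c\subset I$, for every value of $G$ we have $\sum_{i=1}^n\phi_{i+G}=|N_c|$ and $\sum_{i=1}^ny_{i+G}=S$. Also $\sum_jy_j^2\le S$. By \eqref{eq:parseval},
\[
\E\sum_{c'}\Big(\sum_{i\in A_{c'}}y_{i+G}-d_{c'}S\Big)^2\le\frac{\kappa^2S}{m}.
\]
By Markov's inequality, with probability at least $1-\delta$ every $c'$ satisfies
\begin{equation}\label{eq:lower}
\sum_{i\in A_{c'}}y_{i+G}\ge d_{c'}S-\kappa\sqrt{S/(\delta m)}.
\end{equation}
Let $v_i=\I\{i\in A_{c'},P_i\le\tau\}-d_{c'}q_{c'}(\tau)$. By (A3), $y_{i+G}\le\phi_{i+G}\I\{P_i\le\tau\}$. Hence, for every outcome,
\begin{equation}\label{eq:upper}
\sum_{i\in A_{c'}}y_{i+G}\le d_{c'}q_{c'}(\tau)|N_c|+\sum_{i=1}^n\phi_{i+G}v_i
\le d_{c'}q_{c'}(\tau)|N_c|+\eta_{c'}(\tau)\sqrt{\frac n{\delta m}}.
\end{equation}
The last step uses Cauchy--Schwarz over $g\in\mathcal{G}$, followed by \eqref{eq:parseval} for the sequence $\I_{N_c}$.

Put $S_0=q_{c'}(\tau)|N_c|+e_{c'}(\tau)$. Together, \eqref{eq:lower} and \eqref{eq:upper} give $S\le S_0+\xi_{c'}\sqrt S$. Hence $\sqrt S\le\xi_{c'}+\sqrt{S_0}$, and
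\[
S\le S_0+\xi_{c'}^2+\xi_{c'}\sqrt{S_0}\le q_{c'}(\tau)|N_c|+\Delta_{c'}(\tau).
\]
The total failure probability over all $(c,\tau)$ is at most $2KJ\delta=\beta$. This proves \eqref{eq:fast1}. Subtracting \eqref{eq:fast1} at $\tau=\lambda$ from $|N_c|$ gives \eqref{eq:fast2}.

(b) Let $Y$ be a stationary $\ell$-dependent sequence of indicators with mean $p$. Split it into $\ell+1$ subsequences, each with independent terms. Apply Bernstein's inequality to the real and imaginary parts of their Fourier sums at $n^2$ equally spaced frequencies. The sums are $n^2$-Lipschitz in $\omega$, so
\[n\|Y-p\|=O_{\P}\big(\sqrt{np\log n}+\log n\big).\]
Centering at the empirical mean at most doubles the left side. Thus $\xi_c=O_{\P}(\sqrt{\log n})$ and $e_c(\tau)=O_{\P}(\sqrt{n\bar q\log n}+\log n)$. The frequency $\omega=0$ gives $nq_c(\tau)=O_{\P}(n\bar q+\log n)$. Substitute these in $\Delta_c(\tau)$. \qed

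\subsection{Proof of Proposition \ref{prop:ex}}
For (i) and (ii), let $F^*(p)=\essinf_xF(p|x)$. Every $(\pi,F_0)$ in $\S(Q)$ has $F_0\le F^*$. From $\nu\le Q$ we get, for almost every $x$,
\[
\pi(x)\le\lim_{\lambda\uparrow1}\frac{1-F(\lambda|x)}{1-F^*(\lambda)}=:\pi^*(x).
\]
In (i), $p\le F(p|x)\le p+\pi_1(x)$. So $F^*(p)=p$ and $\pi^*(x)=f(1|x)$. In (ii), $F^*(p)=(p+o_*F_1(p))/(1+o_*)$ and $\pi^*=(1+o_*)\pi_0$.

The measure $\nu^*$ with components $(\pi^*,F^*)$ has conditional density $f(1|x)$ in (i) and $\pi_0(x)(1+o_*f_1(p))$ in (ii). In both cases this is at most $f(p|x)$, so $\nu^*\in\C(Q)$. It follows that $\Phi(t)=\nu^*(t)$ for every threshold, which gives the two formulas.

In both cases $d\nu^*/dQ$ is non-decreasing in $p$. Given a rule $\psi$, choose the threshold $t$ with the same conditional rejection probability at each $x$. Then $Q(t)=Q(\psi)$ and $\Phi(t)=\nu^*(t)\le\nu^*(\psi)\le\Phi(\psi)$. So thresholds suffice, and $V=V_{\rm or}$ in (i).

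For (iii), take $\nu\in\S(Q)$, and let $\bar\pi$ be the average of $\pi$ over the given set of measure $d$. As p-values are uniform on that set, $\bar\pi F_0(p)\le p$. Also $d(1-\bar\pi)\le1-\nu(1)$. Therefore
\[
\nu(t)=\bar\pi\,\nu(t)+(1-\bar\pi)\,\nu(t)\le\int t\,d\mu+\frac{1-\nu(1)}{d}\,Q(t).
\]
This inequality is affine in $\nu$, so it extends to $\C(Q)$, where $1-\nu(1)<s$. \qed

\subsection{Ancillary lemmas}
\begin{lemma}\label{lem:usc}
If the rule $\phi$ is constant on the boxes of some level, then $\limsup_kh_k(\phi;Q)\le\sup_{\nu\in\S(Q)}\nu(\phi)$.
\end{lemma}
\begin{proof}
Let $(a^k,g^k)$ attain the maximum in $h_k(\phi;Q)$. The pair with $a=0$ and $g$ concentrated on the top bin has $\Gamma=0$. Hence $\Gamma(a^k,g^k;Q)\le1/k$. Regard $a^k$ and $g^k$ as set functions on the cells and bins of levels up to $k$. Pass to a subsequence that realizes the limit superior and along which they converge on every cell and bin. The limits $a,g$ are finitely additive, and $g$ has mass one. For every box,
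\[a(c)g(b)\le Q(c\times b).\]
If $\sigma=1$, then also $\mu(c)\,g((0,\tau])\le Q(c\times(0,\tau])$ for every cell $c$ and dyadic $\tau$. The limit superior is at most $\sum\phi_{cb}a(c)g(b)$, summed over the boxes of the level of $\phi$.

If $a(\X)=0$ this is zero, and we are done. Otherwise $a\le\mu$ and $g\le Q(\X\times\cdot)/a(\X)$. A nonnegative additive set function dominated by a finite measure is countably additive. So $a$ and $g$ extend to a measure $\pi\,d\mu$ with $0\le\pi\le1$ and a distribution $F_0$. The inequalities above extend to all measurable sets by the monotone class theorem, and to all $\tau$ by right continuity. Thus $a\otimes g\in\S(Q)$.
\end{proof}

The last lemma is a form of the uniform Wiener--Wintner theorem \cite{bourgain}. We include the standard proof.

\begin{lemma}\label{lem:ww}
Under the assumptions of Theorem \ref{thm:power}, at each fixed level $k$ we have $\hat\theta_k\to0$ and $\hat f\to Q$ in probability.
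\end{lemma}
\begin{proof}
Let $v_j=Y_j^{cb}-Q(c\times b)$. For integers $1\le M\le N$, van der Corput's inequality gives
\[
\max_\omega\Big|\frac1N\sum_{j=1}^Nv_je^{\mathrm{i}\omega j}\Big|^2\le\frac2M+\frac4M\sum_{l=1}^{M-1}\Big|\frac1N\sum_{j=1}^{N-l}v_jv_{j+l}\Big|.
\]
As $N\to\infty$, the ergodic theorem shows that the right side tends in $L_1$ to $2/M+(4/M)\sum_{l=1}^{M-1}|\E v_1v_{1+l}|$. By weak mixing this tends to zero as $M\to\infty$. Since all block lengths tend to infinity, $\E\|v\|\to0$. Finally, $|\hat f_{cb}-Q(c\times b)|\le\|v\|$ and $\|Y^{cb}-\hat f_{cb}\|\le2\|v\|$.
\end{proof}

\end{document}
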